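# The Value of Short-Term State Predictions for Online Resource Provisioning in Markov Environments

Claude

*Autonomous unpublished manuscript*

A wireless sensor must divide its battery over $T$ time slots while seeing a window of only $w$ channel states. Such predictions have been analyzed for i.i.d. states and for arbitrary states. We determine their value between these extremes.

Suppose that the predictions are exact, that the states form a finite Markov chain with a known law, and that consecutive states have maximal correlation at most $\lambda\in(0,1]$. We prove that the optimal worst-case ratio of expected offline revenue to expected online revenue is
$$\Theta\Big(1+\frac TW\Big),\qquad W=\sum_{k=0}^{w-1}\lambda^{-2k},$$
with absolute constants. This holds for one resource with concave revenue, and for any number of resources with fractionally subadditive revenue. Prices may be arbitrarily large and states arbitrarily rare. For fixed $\lambda<1$, the ratio falls from a power of $T$ to $2+o(1)$ at the sharp threshold $w=\ln T/\ln\lambda^{-2}$.

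Under the same information assumptions, we also give a meta-algorithm for arbitrary downward-closed constraints. It transfers competitive guarantees from independent batches of requests to Markov requests, losing a factor $1+O(\epsilon)$. For fixed $\lambda<1$, $\epsilon$ and target ratio, its window is logarithmic in the horizon and in the number of states.

**CCS Concepts:** Theory of computation → Online algorithms; Mathematics of computing → Markov processes.

**Additional Key Words and Phrases:** resource constraints, lookahead, prophet inequalities, maximal correlation, mixing time

## 1 INTRODUCTION

Many systems spend a limited resource on opportunities that appear over time. A sensor on a shared bike, for example, should save its energy for slots with a good channel. It cannot know every future channel state, but it can often predict the next few. The designer then needs to know how far ahead the predictions must reach.

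Liu, Comden, Liu, and Yang [17] posed this question and studied two environments. For i.i.d. states, their algorithm CPS is nearly optimal once the window is long enough to contain many copies of every state. For arbitrary states, their algorithm CPA has competitive ratio
$$c\big(1+(T/w-1)(1-\theta^{-1/(T/w-1)})\big),$$
where $\theta$ is the price range and $c$ measures curvature. As $T/w$ grows, this tends to $c(1+\ln\theta)$, which CR-Pursuit [16] attains without predictions. Liu et al. observe that real systems usually lie between the two environments. For those systems they propose a meta-algorithm and evaluate it by simulation.

The standard intermediate model is a Markov chain. However, fast mixing alone does not help a controller with a budget. A chain that nearly forgets its state in one step can still force a ratio close to $T$, because rare and valuable states can occur together. Existing guarantees under correlation therefore bound the rewards, impose further structure, or use a weaker benchmark (Section 7).

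We show that short-term predictions of the *state* remove this obstacle. Throughout, the chain is finite, its law is known, and the predictions are exact. The ratios compare expected revenues, and we place no limit on computation. Our contributions are the following.

1. We design an algorithm, CPM, with ratio at most $(5+\sqrt{eT/W})^2$. It covers the revenue functions of [17], as well as many resources with fractionally subadditive revenue (Section 4).
2. We design a meta-algorithm that reduces Markov requests to independent batches under any downward-closed constraint. With a window logarithmic in $T$ and in the number of states, it carries the known guarantees for subadditive auctions, matroids, and large budgets over to chains with fixed $\lambda<1$ (Section 5).
3. We prove a lower bound of $T/W$, even for one resource, linear revenue, and a stationary chain. Thus a prediction $k$ slots ahead is worth as much as $\lambda^{-2k}$ slots of prediction in an arbitrary environment (Section 6.1).
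4. For fixed $\lambda<1$, we locate the window size at which the ratio drops to 2, its value for independent states. For one resource whose offline revenue varies by at most a factor $\vartheta$, the threshold is $\ln\min\{T,\ln\vartheta\}/\ln\lambda^{-2}$ (Section 6.2).

## 2 MOTIVATIONAL EXAMPLE

The following variant of a classical martingale example [12] shows why existing algorithms miss the value of predictions.

A channel is *on* in slot 1. In each step it stays on with probability $\epsilon$, and otherwise it turns *off* forever. In slots $t=1,w+1,2w+1,\dots$, an on channel offers the price $\epsilon^{-(t-1)}$ per unit of energy. All other prices are zero, and the battery holds one unit. Consecutive states have correlation at most $\sqrt\epsilon$.

There are $n=\lceil T/w\rceil$ offer slots, each with expected price 1. The offline solution takes the last offer made, so its expected revenue lies between $(1-\epsilon)n$ and $n$.

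First consider a controller that uses the predicted states only through their revenue functions. CPA and the receding and fixed horizon controllers in [17] are of this kind. At an offer, the rest of the window always shows zero revenue. If the controller plans to spend $x_t$ when the channel is still on in slot $t$, it earns $\sum_t x_t\le1$ in expectation. Its ratio is about $\lceil T/w\rceil$, however weak the correlation is.

Now let $w\ge2$, and spend everything at an offer unless the next state is on. This earns at least $(1-\epsilon)n$, which is almost optimal. The useful information is what the predicted states say about revenue *beyond* the window.

## 3 PROBLEM FORMULATION

Table 1 lists the main notation.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $T,\ w$ | Horizon and prediction window size |
| $I,\ d$ | Numbers of states and resources |
| $z_t,\ x_t,\ R_t$ | State, decision, and revenue function in slot $t$ |
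| $\eta^*,\ \mathrm{OPT}$ | Offline revenue and its expectation |
| $\lambda,\ t_{\rm mix}$ | Correlation bound and mixing time |
| $W$ | Effective window $\sum_{k=0}^{w-1}\lambda^{-2k}$ |
| $\vartheta$ | Bound on $\max\eta^*/\min\eta^*$ |

### 3.1 System Model

**Decisions.** There are $d$ resources, each with budget 1. Let $\mathbb L=[0,1]$ if they are divisible and $\mathbb L=\{0,1\}$ if they are not. In slot $t$ the controller chooses $x_t$ from a compact set $\mathcal A_t(z_t)\subseteq\mathbb L^d$ that contains $0$.

**Revenue.** The revenue $R_t(x,z)$ is nonnegative and continuous in $x$, with $R_t(0,z)=0$. We assume that it is *fractionally subadditive*. This means that every $x\in\mathcal A_t(z)$ has *shares* $r_1,\dots,r_d\ge0$, with sum $R_t(x,z)$, such that
$$L\odot x\in\mathcal A_t(z)\quad\text{and}\quad R_t(L\odot x,z)\ge\sum_jL_jr_j\qquad\text{for all }L\in\mathbb L^d. \tag{1}$$
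Here $\odot$ is the coordinatewise product.

For $d=1$, every concave revenue function with a state-dependent rate limit satisfies (1). This includes the model of [17]. For indivisible resources, (1) covers weighted matching and submodular or XOS valuations. We call the case $d=1$, $\mathcal A_t=[0,1]$, $R_t(x,z)=p_t(z)x$ *one-way trading*.

### 3.2 Online Optimization Problem

The offline revenue $\eta^*$ is the value of
$$\max\ \sum_{t=1}^TR_t(x_t,z_t)\quad\text{s.t.}\quad x_t\in\mathcal A_t(z_t),\qquad\sum_{t=1}^Tx_t\le(1,\dots,1). \tag{P1}$$
For each state sequence, we fix one optimal solution and its shares.

An online algorithm knows the revenue functions and the law of the states. As in [17], it chooses $x_t$ after seeing the states through slot $t+w-1$, so $w=1$ means that no future state is predicted. It may randomize, and it must respect the budgets on every sample path. It is *$\pi$-competitive* if its expected revenue is at least $\mathrm{OPT}/\pi$, where $\mathrm{OPT}=\mathbb E\eta^*$. We assume $\mathrm{OPT}>0$.

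The *spread* of an instance is $\max\eta^*/\min\eta^*$, taken over the possible state sequences. It is at most $\theta$ for one-way trading with price range $\theta$. In the model of [17], it is at most $c\theta$ if the rate limits always allow the whole budget to be spent.

### 3.3 System Environments

The states form a Markov chain on $I$ states, whose transition probabilities may depend on time. We use two measures of dependence.

**Correlation.** The chain has *correlation at most $\lambda$* if
$$\operatorname{Var}\big(\mathbb E[v(z_{t+1})\mid z_t]\big)\le\lambda^2\operatorname{Var}v(z_{t+1})\qquad\text{for all }t\text{ and all functions }v. \tag{2}$$
Equivalently, consecutive states have maximal correlation at most $\lambda$. For a stationary reversible chain, the least such $\lambda$ is one minus the absolute spectral gap. Independent states satisfy (2) for every $\lambda$.

The value $\lambda=1$ imposes no restriction, since any random sequence becomes Markov when its history is included in the state. We take $\lambda\in(0,1]$ and write $\tau=1/(1-\lambda)$.

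**Mixing time.** Let $\delta(g)$ be the largest total variation distance between the conditional laws of $z_{t+g}$ given two possible values of $z_t$, over all $t$. Set $\delta(g)=0$ for $g\ge T$. The mixing time $t_{\rm mix}$ is the least $g\ge1$ with $\delta(g)\le1/4$. Since $\delta$ is submultiplicative [15], we have $\delta(kt_{\rm mix})\le4^{-k}$.

## 4 ONLINE ALGORITHMS

This section presents the **Control Policy for a system with Markov states (CPM)**. CPM treats a block of slots as one request. It compares that request with a price that reflects what the window reveals about all later requests.

### 4.1 Blocks, Requests, and Prices

A *$(b,h)$-layout* repeats a pattern of $b$ active slots followed by $h$ idle slots. The active groups that meet the horizon are the blocks $\mathcal T_1,\dots,\mathcal T_n$. Block $i$ starts in slot $t_i$ and ends in slot $e_i$.

Let $F$ be the expected revenue that the offline solution earns in active slots. If $h=0$, the pattern starts in slot 1, so $n=\lceil T/b\rceil$. Otherwise we choose the shift of the pattern that maximizes $F$. Averaging over the shifts gives
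$$F\ge\frac b{b+h}\,\mathrm{OPT}. \tag{3}$$

Let $b\le w$. In slot $t_i$, CPM uses a fresh random seed $\omega_i$ to draw a whole path of the chain, conditioned only on agreeing with the true states in $\mathcal T_i$. Let $\tilde x_{tj}$ and $\tilde r_{tj}$ be the offline decisions and shares on that path. The block's *request* for resource $j$ has size and value
$$a_{ij}=\sum_{t\in\mathcal T_i}\tilde x_{tj},\qquad f_{ij}=\sum_{t\in\mathcal T_i}\tilde r_{tj}.$$

Let $s_i=\min\{t_i+w-1,T\}$, and let $\mathcal G_i$ be generated by $z_1,\dots,z_{s_i}$ and $\omega_1,\dots,\omega_i$. The prices $C_{ij}$ and surpluses $u_{ij}$ are defined backward in $i$ by
$$C_{ij}=\mathbb E\Big[\sum_{k>i}u_{kj}\,\Big|\,\mathcal G_i\Big],\qquad u_{ij}=(f_{ij}-a_{ij}C_{ij})^+. \tag{4}$$

> **ALGORITHM 1: CPM$(b,h)$**
>
> Set $L_{1j}=1$ for every resource $j$. Use no resource in idle slots. In slot $t_i$, for $i=1,\dots,n$:
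>
> 1. Draw the requests $(a_{ij},f_{ij})$ and compute the prices $C_{ij}$.
> 2. Set $\chi_{ij}=1$ if $f_{ij}>a_{ij}C_{ij}$, and $\chi_{ij}=0$ otherwise.
> 3. Implement $x_{tj}=\chi_{ij}L_{ij}\tilde x_{tj}$ for $t\in\mathcal T_i$.
> 4. Set $L_{i+1,j}=L_{ij}(1-\chi_{ij}a_{ij})$.

The number $L_{ij}\in\mathbb L$ is the remaining budget of resource $j$, so CPM is always feasible.

### 4.2 Performance Guarantees

**THEOREM 4.1.** *Let the correlation be at most $\lambda<1$, and let $1\le b\le w$ and $h\ge0$. Then CPM$(b,h)$ is $(1+h/b)(\sqrt2+\beta)^2$-competitive for P1, where*
$$\beta=\frac{\lambda^{h+1}}{1-\lambda^{b+h}}+\lambda^{w-b}\sqrt{n-1}. \tag{5}$$
*If $b=w$ and $h=0$, the first term can be omitted, and $\lambda=1$ is also allowed.*

*If $\lambda<1$, $d=1$, $h\le b$, and the spread is at most $\vartheta$, one may instead take*
$$\beta=\frac{\lambda^{h+1}}{1-\lambda^{b+h}}+\lambda^{w-b}\sqrt K+\frac{\sqrt{2/\vartheta}}{1-\lambda},\qquad K=\Big\lceil\frac{\ln\vartheta}{\ln(1/\lambda)}\Big\rceil. \tag{6}$$

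Appendix A contains the proof, which has three steps. First, the revenue lost on a request is $\min\{f,aC\}$. Second, the part of the price that comes from beyond the window depends only on the last predicted state. Its correlation with the request is therefore at most $\lambda^{w-b}$. Third, Lemma 2 converts this correlation bound into an estimate that uses only first moments. This last step is why rare states and large prices do not appear in (5).

Choosing the block length to match the correlation gives the main upper bound.

**THEOREM 4.2.** *Let the correlation be at most $\lambda\in(0,1]$. Set $b=\min\{w,\lfloor1/(1-\lambda^2)\rfloor\}$, with $b=w$ if $\lambda=1$. Then CPM$(b,0)$ is $(5+\sqrt{eT/W})^2$-competitive for P1.*

## 5 META-ALGORITHM

CPM relies on (1). We now drop that condition and show how predictions let us reuse any algorithm designed for independent batches.

Each slot now carries a *mark* $\xi_t$ from a finite set, such as a buyer's valuation. Given the chain, the marks are independent, and the law of $\xi_t$ depends only on $t$ and $z_t$. Predictions reveal both states and marks, while $I$ still counts only the states. The problem is
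$$\max\ \sum_tR_t(x_t,z_t,\xi_t)\quad\text{s.t.}\quad x_t\in\mathcal A_t(z_t,\xi_t),\qquad(x_1,\dots,x_T)\in\mathcal F. \tag{P2}$$
Revenues are nonnegative, and we assume that all maxima are attained. Every slot has a null action with zero revenue. The fixed family $\mathcal F$ is *downward closed*: replacing actions by null actions preserves feasibility. We define $\mathrm{OPT}$ and $F$ as before.

Fix a gap $1\le g<w$ and use the $(w-g,g-1)$-layout. When a block starts, the controller sees all of it and the first state of the next block. Let $X_i$ denote the states and marks in block $i$.

In the *independent instance*, $X_1,\dots,X_n$ are drawn independently from their true marginal laws. Each is revealed when its block starts, and idle slots allow only the null action. Let $\mathcal B$ be an online algorithm for this instance.

The meta-algorithm occasionally replaces a block by a simulated one, so that $\mathcal B$ receives nearly independent input. For $i<n$, let $q(y,y')$ be the joint law of $(z_{e_i},z_{t_{i+1}})$, with marginals $\mu$ and $\mu'$. We suppress the index $i$. A *$(\zeta,\zeta')$-split* consists of nonnegative arrays $A$ and $B$ such that
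$$\big(q(y,y')-\mu(y)\mu'(y')\big)^+=A(y,y')+B(y,y'),$$
$$\sum_{y'}A(y,y')\le\zeta\mu(y)\ \text{ for all }y,\qquad\sum_yB(y,y')\le\zeta'\mu'(y')\ \text{ for all }y'. \tag{7}$$
The algorithm removes the part $A$ and tolerates the part $B$. Lemma 4 gives explicit splits.

> **ALGORITHM 2: Meta-Algorithm$(\mathcal B,g)$**
>
> In slot $t_i$, for $i=1,\dots,n$:
>
> 1. If $i<n$, read $y=z_{e_i}$ and $y'=z_{t_{i+1}}$, and discard the block with probability $A(y,y')/q(y,y')$. Always keep block $n$.
> 2. If the block is kept, give $\hat X_i=X_i$ to $\mathcal B$ and implement its actions.
> 3. Otherwise, draw $\hat y$ with probability proportional to $(\mu(\hat y)\mu'(y')-q(\hat y,y'))^+$. Draw $\hat X_i$ from the law of $X_i$ given $z_{e_i}=\hat y$. Give $\hat X_i$ to $\mathcal B$, but implement null actions.

The implemented sequence is feasible because $\mathcal F$ is downward closed.

**THEOREM 5.1.** *Let $\alpha\ge1$, $\epsilon\in(0,1/6)$, and $\zeta=\epsilon^2/(\alpha T^3)$. Set*
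$$g=\min\Big\{\big\lceil\tau\ln(I\zeta^{-3/2})\big\rceil,\ t_{\rm mix}\big\lceil\log_4(1/\zeta)\big\rceil\Big\},$$
*and suppose that $w\ge g/\epsilon$. If $\mathcal B$ is $\alpha$-competitive on the independent instance, then Algorithm 2 is $\alpha/(1-6\epsilon)$-competitive for P2.*

Appendix B contains the proof. Whatever a block contains, it is discarded with probability at most $\zeta$. Moreover, whatever it contains, the history shown to $\mathcal B$ has nearly the product law. Both statements hold conditionally on arbitrarily rare contents. A separate truncation argument compares the two offline benchmarks.

**COROLLARY 1.** *With the window of Theorem 5.1 for the corresponding $\alpha$, the following ratios are achievable for Markov requests.*

1. *The ratio $6+O(\epsilon)$ for allocating indivisible items to buyers with monotone subadditive valuations.*
2. *The ratio $2+O(\epsilon)$ for selecting a maximum-weight independent set of a matroid.*
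3. *The ratio $1+O(\epsilon)$ for $d$ budgets and arbitrary nonnegative revenues, if each action uses at most a fraction $\epsilon^2/(10w\ln(d/\epsilon))$ of each budget.*

For P1, a window that depends only on the mixing time is enough.

**THEOREM 5.2.** *For every $1\le g<w$ with $\delta(g)<1$, P1 has an online algorithm with ratio at most*
$$\frac{2(w-1)}{(w-g)(1-\delta(g))}.$$
*In particular, a window $w\ge2t_{\rm mix}$ gives ratio at most $16/3$.*

## 6 PERFORMANCE ANALYSIS

We now compare these guarantees with the best possible ones. Let $\pi^*(T,w,\lambda)$ be the supremum, over instances of P1 with correlation at most $\lambda$, of the best achievable ratio. Let $\pi^*_\vartheta(T,w,\lambda)$ be the same supremum over instances with $d=1$ and spread at most $\vartheta$. The value $\vartheta=\infty$ places no restriction on the spread.

### 6.1 The Optimal Competitive Ratio

**THEOREM 6.1.** *For all $T,w\ge1$ and $\lambda\in(0,1]$,*
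$$\max\Big\{1,\frac TW\Big\}\le\pi^*(T,w,\lambda)\le\Big(5+\sqrt{\frac{eT}W}\Big)^2.$$
*The lower bound is approached by one-way trading with time-independent price functions, on stationary, time-homogeneous chains with $t_{\rm mix}\le w$.*

Appendix C contains the proof. In the hard chain, each offer starts a countdown that ends at the edge of the window. The controller therefore cannot see whether a much larger offer follows. Additional probability flows into the countdown at every step, which keeps the correlation below $\lambda$. Counting this flow produces the sum $W$.

For $\lambda=1$ we have $W=w$, and the ratio has order $1+T/w$. For $\lambda<1$, the term $T/W$ decays exponentially in $w$. The theorem also shows that the window in Theorem 5.2 is optimal within a factor of two. Over chains with mixing time at most $g$, a window of $g$ leaves a worst-case ratio of at least $T/g$, while a window of $2g$ gives $16/3$.

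### 6.2 The Required Prediction Window

**THEOREM 6.2.** *Fix $\lambda\in(0,1)$ and $\gamma>0$. Let $\Lambda=\min\{T,\ln\vartheta\}\to\infty$ and $w=\lceil\gamma\ln\Lambda/\ln\lambda^{-2}\rceil$. Then*
$$\pi^*_\vartheta(T,w,\lambda)=\begin{cases}\Lambda^{1-\gamma+o(1)}&\text{if }\gamma<1,\\ 2+o(1)&\text{if }\gamma>1.\end{cases}$$
*The same statement holds for $\pi^*(T,w,\lambda)$ with $\Lambda=T$.*

Thus, in one-way trading with fixed $\lambda<1$, a window of order $\ln\ln\theta$ removes the familiar factor $\ln\theta$, however long the horizon is.

A logarithmic window is needed even for birth–death chains, a common model of fading channels.

**PROPOSITION 1.** *Let $\epsilon\in(0,1)$ and $\lambda=2\sqrt\epsilon/(1+\epsilon)$. For all $T$ and $w$, there is a one-way trading instance on a stationary birth–death chain with correlation at most $\lambda$ on which every algorithm has ratio at least $(1-\epsilon)^3\epsilon^{w-1}T/6$.*

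Both results are proved in Appendix C.

## 7 RELATED WORK

The model and the question come from Liu et al. [17], who build on Lin et al. [16]. Their algorithms do not need the law of the states, whereas ours do. Windows in optimal stopping were studied by Boshuizen [5], Marshall et al. [19], and Benomar et al. [3]. In particular, [19] shows that a window of size $o(T)$ does not improve the worst-case ratio for i.i.d. values. Our results show that such windows matter greatly under correlation. Lookahead has also been quantified in reinforcement learning [20] and in queue admission [21], where a logarithmic window arises in heavy traffic.

For independent values, the optimal prophet ratio is 2 for one item [12] and for XOS auctions [9]. Under arbitrary dependence it is $T$ for one item [12]. The closest tight results in between concern Markov random fields of weighted degree $\Delta$. Livanos, Patton, and Singla [18] obtain $\Theta(\Delta)$ for one item, and Gao et al. [11] extend the upper bound to XOS auctions. Those results need no predictions. They do require that conditioning changes the probabilities of each variable by at most a factor $e^{4\Delta}$, which fails for chains with forbidden transitions.

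For Markov arrivals without predictions, Jia et al. [13] prove single-resource guarantees that depend on parameters of the chain. Jiang [14] approximates the optimal *online* policy. Balseiro et al. [2] bound additive regret for ergodic inputs with bounded rewards. We know of no earlier result that determines the ratio in terms of both the window and the correlation.

Several of our tools are standard. Sampling an offline solution consistent with the current request follows [8, 9]. Treating resources separately follows [1], and state-dependent prices defined by backward recursion appear in [14]. Algorithm 2 adapts Berbee's coupling [4] and the usual blocking method for mixing sequences. We apply the coupling backward in time, which predictions make possible, and only to the part $A$ of the dependence. The hard chain elaborates the winning streak chain [15].

## 8 CONCLUSION

In a known Markov environment, exact predictions of $w$ states act like a window of $\sum_{k<w}\lambda^{-2k}$ slots in an arbitrary environment. This determines the optimal competitive ratio up to an absolute constant. For fixed $\lambda<1$, a logarithmic window recovers the ratio 2, and the meta-algorithm recovers other guarantees for independent batches.

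We have not treated prediction errors, unknown transition laws, or efficient computation of the prices (4). The factor $e$ between our bounds for large $T/W$ also remains open.

# APPENDICES

## A PERFORMANCE ANALYSIS FOR CPM

### A.1 Lemma 1

**LEMMA 1.** *Let $s\le t$. Let $U$ be a bounded function of $(z_1,\dots,z_s,\omega)$ and $V$ a bounded function of $(z_t,\dots,z_T,\omega')$, where the chain, $\omega$, and $\omega'$ are independent. Then*
$$\operatorname{Cov}(U,V)\le\lambda^{t-s}\sqrt{\mathbb EU^2\,\mathbb EV^2}.$$

*Proof.* Given $z_s$, the variables $U$ and $V$ are independent. Their covariance therefore equals that of $\mathbb E[U\mid z_s]$ and $\mathbb E[V\mid z_s]$. For $r<t$, we have $\mathbb E[V\mid z_r]=\mathbb E[\mathbb E[V\mid z_{r+1}]\mid z_r]$. Applying (2) repeatedly gives $\operatorname{Var}\mathbb E[V\mid z_s]\le\lambda^{2(t-s)}\operatorname{Var}V$. The Cauchy–Schwarz inequality completes the proof. ∎

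### A.2 Lemma 2

**LEMMA 2.** *Let $s\le t$. Let $a\in[0,1]$ and $f\ge0$ be bounded functions of $z_1,\dots,z_s$ and an independent seed. Let $Y\ge0$ be a function of $z_t,\dots,z_T$. Then*
$$\mathbb E\min\{f,aY\}\le\mathbb Ea\,\mathbb EY+\lambda^{t-s}\sqrt{\mathbb Ef\,\mathbb EY}.$$

*Proof.* For $v>0$, put $U_v=a\mathbf 1\{f>av\}$ and $V_v=\mathbf 1\{Y>v\}$. Then
$$\min\{f,aY\}=\int_0^\infty U_vV_v\,dv,\qquad\int_0^\infty U_v\,dv\le f,\qquad\int_0^\infty V_v\,dv=Y.$$
Since $U_v^2\le U_v\le a$ and $V_v^2=V_v$, Lemma 1 gives
$$\mathbb E[U_vV_v]\le\mathbb Ea\,\mathbb EV_v+\lambda^{t-s}\sqrt{\mathbb EU_v\,\mathbb EV_v}.$$
Integrate over $v$ and apply Cauchy–Schwarz to the last term. ∎

### A.3 Lemma 3

Define $F_j=\sum_i\mathbb Ef_{ij}$ and $G_j=\sum_i\mathbb Eu_{ij}$. Each sampled path has the unconditional law of the chain. Hence
$$\sum_i\mathbb Ea_{ij}\le1,\qquad\sum_jF_j=F. \tag{8}$$

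**LEMMA 3.** *The expected revenue of CPM is at least $\sum_jG_j$.*

*Proof.* By (1), the revenue is at least $\sum_{i,j}\chi_{ij}L_{ij}f_{ij}$. Fix $j$ and omit it from the notation. Since $\chi_if_i=u_i+\chi_ia_iC_i$,
$$\chi_iL_if_i=L_i(u_i+C_i)-L_{i+1}C_i.$$
For $i<n$, the variable $L_{i+1}$ is $\mathcal G_i$-measurable, so (4) gives $\mathbb E[L_{i+1}C_i]=\mathbb E[L_{i+1}(u_{i+1}+C_{i+1})]$. Also $C_n=0$. The expectations therefore telescope to $\mathbb E[u_1+C_1]=G_j$. ∎

### A.4 Proof of Theorem 4.1

Fix a resource $j$, and omit it except in $F_j$ and $G_j$. For $k>i$, put $Y_{ik}=\mathbb E[u_k\mid\mathcal G_i]$, so that $C_i=\sum_{k>i}Y_{ik}$. By (4),
$$F_j-G_j=\sum_{i<n}\mathbb E\min\{f_i,a_iC_i\}. \tag{9}$$

Call a block $k>i$ *near* to $i$ if $t_k\le s_i$, and *far* from $i$ otherwise. We claim that $u_k$ depends only on $\omega_k$ and the states from slot $t_k$ onward. Suppose that this holds for all $k>i$. By the Markov property:

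- if $k$ is near, then $Y_{ik}$ is a function of $z_{t_k},\dots,z_{s_i}$;
- if $k$ is far, then $Y_{ik}$ is a function of $z_{s_i}$ alone.

The request $(a_i,f_i)$ depends only on $\omega_i$ and the states in $\mathcal T_i$. So the claim holds for $i$, and backward induction proves it for all blocks.

We now bound (9) using the subadditivity of $y\mapsto\min\{f_i,a_iy\}$. We apply Lemma 2 to each near term separately and to the sum of the far terms. By (8), the resulting products of expectations total at most
$$\sum_i\mathbb Ea_i\sum_{k>i}\mathbb Eu_k\le G_j. \tag{10}$$

For the near terms, we have $t_k-e_i=h+1+(k-i-1)(b+h)$. Group them by $m=k-i$. By Cauchy–Schwarz, their square-root terms total at most
$$\sum_{m\ge1}\lambda^{h+1+(m-1)(b+h)}\sum_{i\le n-m}\sqrt{\mathbb Ef_i\,\mathbb Eu_{i+m}}\le\frac{\lambda^{h+1}}{1-\lambda^{b+h}}\sqrt{F_jG_j}. \tag{11}$$
If $b=w$ and $h=0$, there are no near terms.

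If some block is far from $i$, then $s_i=t_i+w-1$, and so $s_i-e_i\ge w-b$. The square-root terms of the far sums total at most
$$\lambda^{w-b}\sum_{i<n}\sqrt{\mathbb Ef_i\cdot G_j}\le\lambda^{w-b}\sqrt{(n-1)F_jG_j}. \tag{12}$$

Thus $F_j\le2G_j+\beta\sqrt{F_jG_j}$ with $\beta$ as in (5). Solving this quadratic inequality gives $F_j\le(\sqrt2+\beta)^2G_j$. Summing over $j$ and using Lemma 3 and (3) proves the first part.

For (6), let $d=1$, $G=G_1$, and $H=\max\eta^*$. Then $u_k\le f_k\le H\le\vartheta\,\mathrm{OPT}\le2\vartheta F$. Treat the blocks $k\le i+K$ as before. Each $u_k$ now occurs in at most $K$ far sums, so (12) is replaced by
$$\lambda^{w-b}\sum_i\Big(\mathbb Ef_i\sum_{i<k\le i+K}\mathbb Eu_k\Big)^{1/2}\le\lambda^{w-b}\sqrt{KFG}.$$
For $k>i+K$, Lemma 1 and $t_k-e_i\ge k-i$ give
$$\mathbb E\min\{f_i,a_iY_{ik}\}\le\mathbb E[a_iu_k]\le\mathbb Ea_i\,\mathbb Eu_k+\lambda^{k-i}\sqrt{H\,\mathbb Ea_i\,\mathbb Eu_k}.$$
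All the products of expectations together are still bounded by (10). Group the new square-root terms by $k-i$, and use (8) and $\lambda^K\le1/\vartheta$. They total at most
$$\frac{\lambda^K}{1-\lambda}\sqrt{HG}\le\frac{\sqrt{2/\vartheta}}{1-\lambda}\sqrt{FG}.$$
Hence $F\le2G+\beta\sqrt{FG}$ with $\beta$ as in (6), and we conclude as before. ∎

### A.5 Proof of Theorem 4.2

Put $\sigma=1/(1-\lambda^2)$. We first show that
$$W\lambda^{2(w-b)}=\lambda^{-2(b-1)}\sum_{k<w}\lambda^{2k}\le eb. \tag{13}$$

If $b=w$, then $\lambda^2\ge1-1/b$. The factor $\lambda^{-2(b-1)}$ is therefore at most $e$, and the sum is at most $b$. In this case the first term of (5) is absent.

If $b<w$, then $b\le\sigma<b+1$. The left side of (13) is at most $\sigma^b/(\sigma-1)^{b-1}$. This is increasing for $\sigma\ge b$, so it is at most $(b+1)^b/b^{b-1}\le eb$. Moreover, $\lambda^{2b}\le(b/(b+1))^b\le1/2$. The first term of (5) is thus at most $2+\sqrt2$.

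In both cases $n-1\le T/b$. Therefore
$$\sqrt2+\beta\le2+2\sqrt2+\sqrt{eT/W}<5+\sqrt{eT/W}.\qquad∎$$

## B PERFORMANCE ANALYSIS FOR THE META-ALGORITHM

Let $o_i=o_i(X_i)$ be the best revenue available from block $i$ alone. Then $\mathbb Eo_i\le\mathrm{OPT}$. By downward closure, no feasible solution earns more than $o_i$ in block $i$.

### B.1 Lemma 4

**LEMMA 4.** *A $(\delta(g),0)$-split always exists. A $(\zeta,\zeta)$-split exists if $\lambda^g\le\zeta^{3/2}/I$.*

*Proof.* For the first claim, put the whole excess $(q-\mu\mu')^+$ in $A$. The sum of row $y$ is $\mu(y)$ times the total variation distance between $q(y,\cdot)/\mu(y)$ and $\mu'$. Since $\mu'$ is a mixture of such conditional laws, this distance is at most $\delta(g)$.

For the second claim, put the excess at $(y,y')$ in $B$ if $\mu(y)\le\zeta\mu'(y')/I$, and in $A$ otherwise. The excess is at most $\mu(y)$, so column $y'$ of $B$ sums to at most $\zeta\mu'(y')$.

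Now fix $y$ and let $S=\{y':A(y,y')>0\}$. Each $y'\in S$ has $\mu'(y')<I\mu(y)/\zeta$, so $\mu'(S)\le I^2\mu(y)/\zeta$. By Lemma 1,
$$\sum_{y'}A(y,y')=q(y,S)-\mu(y)\mu'(S)\le\lambda^g\sqrt{\mu(y)\mu'(S)}\le\frac{\lambda^gI}{\sqrt\zeta}\,\mu(y)\le\zeta\mu(y).\qquad∎$$

### B.2 Lemma 5

**LEMMA 5.** *Suppose that $\mathcal B$ has expected revenue $V$ on the independent instance. With $(\zeta,\zeta')$-splits, Algorithm 2 has expected revenue at least $(1-\zeta)V-n^2\zeta'\,\mathrm{OPT}$.*

*Proof.* Given any value of $X_i$ with last state $y$, block $i$ is discarded with probability $\sum_{y'}A(y,y')/\mu(y)\le\zeta$.

Let $\hat q(y,y')$ be the probability that $\hat X_i$ ends in $y$ and $z_{t_{i+1}}=y'$. In column $y'$, the deficits $(\mu\mu'-q)^+$ sum to $\sum_y(A+B)(y,y')$. The discarded mass in that column is $\sum_yA(y,y')$, which is no larger. Each entry therefore receives at most its deficit, and entrywise
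$$\hat q\le q-A+(\mu\mu'-q)^+=\mu\mu'+B.$$
So, given any $y'$, the last state of $\hat X_i$ has a law within total variation distance $\zeta'$ of $\mu$.

Let $\mathcal H_i$ be generated by the states and marks from slot $t_i$ onward, together with the independent seeds that Algorithm 2 uses for blocks $i,\dots,n$. These $\sigma$-fields decrease in $i$. The variables $X_i$ and $\hat X_i$, and the decision to keep block $i$, are $\mathcal H_i$-measurable.

The discard probability depends on $X_i$ only through its last state. By the Markov property, given its last state and $\mathcal H_{i+1}$, the block $\hat X_i$ has the conditional law of $X_i$ given that last state. It follows that the law of $\hat X_i$ given $\mathcal H_{i+1}$ is always within $\zeta'$ of the marginal law of $X_i$.

Now condition on $\mathcal H_i$ and reveal $\hat X_{i-1},\dots,\hat X_1$ in that order. Each successive conditional law is within $\zeta'$ of the corresponding marginal. Their joint conditional law is therefore within $n\zeta'$ of the product law.

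Let $\rho_i(\hat X_1,\dots,\hat X_i)\in[0,o_i(\hat X_i)]$ be the revenue of $\mathcal B$ in block $i$, averaged over its own randomness. Let $\bar\rho_i$ be its average over the first $i-1$ arguments under the product law. On the event that block $i$ is kept, its expected revenue given $\mathcal H_i$ is at least $\bar\rho_i(X_i)-n\zeta'o_i(X_i)$. Its expected revenue is thus at least $(1-\zeta)\mathbb E\bar\rho_i(X_i)-n\zeta'\,\mathrm{OPT}$. Sum over $i$ and use $\sum_i\mathbb E\bar\rho_i(X_i)=V$. ∎

### B.3 Lemma 6

**LEMMA 6.** *Suppose that $(\zeta,\zeta')$-splits exist. For every $\epsilon\in(0,1)$, the expected offline revenue of the independent instance satisfies*
$$\mathrm{OPT}_{\rm ind}\ge(1-\epsilon)\Big(F-\frac{n^3(\zeta+\zeta')}\epsilon\,\mathrm{OPT}\Big).$$

*Proof.* By (7), $q$ is within total variation distance $\zeta+\zeta'$ of the product of its marginals. By the Markov property, the same holds for the joint law of $X_i$ and $(X_{i+1},\dots,X_n)$. Hence the law of $(X_1,\dots,X_n)$ is within $n(\zeta+\zeta')$ of the product law.

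Call block $i$ *large* if $o_i>n\,\mathrm{OPT}/\epsilon$. By Markov's inequality, this has probability at most $\epsilon/n$. Put $Q=\sum_i\mathbb E[o_i\mathbf 1\{i\text{ is large}\}]$, which is the same under both laws.

Let $\eta'$ be the best revenue available from the blocks that are not large, so $0\le\eta'\le n^2\mathrm{OPT}/\epsilon$. Downward closure and the total variation bound give
$$F\le\mathbb E\eta'+Q\le\mathbb E_{\rm ind}\eta'+Q+n^3(\zeta+\zeta')\,\mathrm{OPT}/\epsilon. \tag{14}$$

In the independent instance, take the solution of value $\eta'$ if no block is large. If exactly one block is large, use only that block. By independence, the second case contributes at least $(1-\epsilon)Q$.

Conditioning on block $i$ being large removes that block from $\eta'$ and leaves the law of the others unchanged. Hence $\mathbb E_{\rm ind}[\eta'\mathbf 1\{i\text{ is large}\}]\le(\epsilon/n)\mathbb E_{\rm ind}\eta'$. The first case therefore contributes at least $(1-\epsilon)\mathbb E_{\rm ind}\eta'$. Combining the two cases with (14) proves the lemma. ∎

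### B.4 Proofs of Theorems 5.1 and 5.2

For Theorem 5.1, the choice of $g$ ensures that either $\lambda^g\le e^{-g/\tau}\le\zeta^{3/2}/I$ or $\delta(g)\le\zeta$. In both cases Lemma 4 gives $(\zeta,\zeta)$-splits. By (3),
$$F\ge\frac{w-g}{w-1}\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$
Since $n\le T$, Lemma 6 gives $\mathrm{OPT}_{\rm ind}\ge(1-\epsilon)(1-3\epsilon)\mathrm{OPT}$. By Lemma 5, the expected revenue is at least
$$\big((1-\epsilon)^2(1-3\epsilon)-\epsilon\big)\frac{\mathrm{OPT}}\alpha\ge(1-6\epsilon)\frac{\mathrm{OPT}}\alpha.$$

For Theorem 5.2, let $\mathcal B$ follow Algorithm 1 on the independent instance. It draws requests from the original chain exactly as in Section 4.1. It computes (4) under the product law, with $\mathcal G_i$ generated by the first $i$ blocks and seeds.

Each request keeps its marginal law, so (8) still holds, as does the proof of Lemma 3. Each price $C_{ij}$ is now a constant no larger than $G_j$. Equation (9) then gives $F_j-G_j\le G_j$, so $\mathcal B$ earns at least $F/2$. Apply Lemma 5 with the $(\delta(g),0)$-splits, and then (3). The last claim follows by taking $g=t_{\rm mix}$. ∎

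### B.5 Proof of Corollary 1

In each case we supply an algorithm $\mathcal B$ for Theorem 5.1.

(1) Correa and Cristi [6] give a $(6+\epsilon)$-competitive online allocation for buyers with independent monotone subadditive valuations. Treat each block as one buyer, whose value for a bundle is that of its best division among the block's members. This valuation is monotone and subadditive.

(2) Dütting et al. [7] give a 2-competitive algorithm under a matroid constraint for independent agents, each with an additive valuation over its own set of elements. Treat each block as one agent.

(3) For each block, draw all the other blocks afresh and solve the resulting offline problem. With probability $1-\epsilon$, attempt this block's part of the solution, and implement it if it fits.

The attempted uses of a resource are independent across blocks and have total mean at most $1-\epsilon$. Each is at most $m=\epsilon^2/(10\ln(d/\epsilon))\le\epsilon/2$. By Bernstein's inequality, the attempts before a given block exceed $1-\epsilon/2$ with probability at most $e^{-\epsilon^2/(10m)}=\epsilon/d$. So, conditionally on its contents, every attempt fits with probability at least $1-\epsilon$. This gives $\alpha=(1-\epsilon)^{-2}$. ∎

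## C LOWER BOUNDS

### C.1 Lemma 7

**LEMMA 7.** *Consider one-way trading with prices $p(z_t)$ on a stationary chain, extended beyond slot $T$. Suppose that a function $\phi\ge0$ and a constant $\kappa>0$ satisfy*
$$\mathbb E[\phi(z_{t+1})\mid z_t]\le\phi(z_t)+1\quad\text{and}\quad p(z_t)\le\kappa\,\phi(z_{t+w-1})$$
*almost surely. Then every online algorithm earns at most $\kappa(\mathbb E\phi(z_1)+T-1)$ in expectation.*

*Proof.* Fix the algorithm's random seed. The process $M_t=\phi(z_{t+w-1})+T-t$, for $1\le t\le T$, is a nonnegative supermartingale with respect to the states through slot $t+w-1$.

Let $L_t$ be the budget left before slot $t$. Since $L_{t+1}$ is known in slot $t$, for $t<T$ we have
$$\mathbb E[x_tM_t]\le\mathbb E[L_tM_t]-\mathbb E[L_{t+1}M_{t+1}].$$
Also $x_TM_T\le L_TM_T$. Summing gives $\mathbb E\sum_tx_tp(z_t)\le\kappa\,\mathbb EM_1$. ∎

### C.2 Proof of Theorem 6.1

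The upper bound is Theorem 4.2, and the lower bound 1 is trivial. For the bound $T/W$, fix $\nu\in(0,1]$, $\epsilon\in(0,1/2]$, and an integer $N\ge1$. Put $S=\sum_{k<w}\nu^k$. Let $D\in\{0,\dots,w-1\}$ be random, with $\Pr(D\ge k)=\nu^k$ for $k<w$.

**The chain.** There is a rest state $(0,0)$, and there are states $(\ell,k)$ for $1\le\ell\le N$ and $0\le k<w$. The transitions are as follows.

- From $(\ell,k)$ with $k\ge1$, move to $(\ell,k-1)$.
- From $(\ell,0)$ with $0\le\ell<N$, *climb* with probability $\epsilon$ to $(\ell+1,D)$, using a fresh copy of $D$. Otherwise move to $(0,0)$.
- From $(N,0)$, move to $(0,0)$.

The law $\mu(\ell,k)=\mu_0\epsilon^\ell\nu^k$ is stationary. Indeed, for $\ell\ge1$ the flow into $(\ell,k)$ is $\mu_0\epsilon^\ell(\Pr(D>k)+\Pr(D=k))=\mu(\ell,k)$, and the balance at $(0,0)$ follows. Normalization gives $1/\mu_0\le1+2\epsilon w$. We start the chain from $\mu$.

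After $w$ steps without a climb, the chain is at rest. Hence $\delta(w)\le\epsilon w$, and $t_{\rm mix}\le w$ for small $\epsilon$.

**Its correlation.** Let $P$ be the transition operator and $\|\cdot\|$ the norm of $L^2(\mu)$. Adding a constant to $v$ does not affect (2), so assume $v(0,0)=0$.

The states with $k\ge1$ contribute at most $\nu\|v\|^2$ to $\|Pv\|^2$, because $\mu(\ell,k)=\nu\mu(\ell,k-1)$. By Jensen's inequality, the states with $k=0$ contribute at most
$$\sum_{\ell<N}\mu(\ell,0)\,\epsilon^2\sum_k\Pr(D=k)\,v(\ell+1,k)^2\le\epsilon\|v\|^2,$$
because $\mu(\ell,0)\,\epsilon\Pr(D=k)\le\mu(\ell+1,k)$.

Cauchy–Schwarz gives $(\mathbb Ev)^2\le(1-\mu_0)\|v\|^2$, so $\operatorname{Var}v\ge\mu_0\|v\|^2$. Therefore
$$\operatorname{Var}(Pv)\le(\nu+\epsilon)(1+2\epsilon w)\operatorname{Var}v. \tag{15}$$

**Online revenue.** Let the price be $\epsilon^{-\ell}$ in the states $(\ell,w-1)$ with $\ell\ge1$, and 1 elsewhere. Put $\phi(\ell,k)=\epsilon^{-\ell}$.

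During a countdown, $\phi$ is constant. From $(\ell,0)$, its expected next value is at most $\epsilon^{-\ell}+1$. The state $(\ell,w-1)$ leads to $(\ell,0)$ after exactly $w-1$ steps, and $\phi\ge1$. So Lemma 7 applies with $\kappa=1$. Since $\mathbb E\phi=\mu_0(1+NS)$, every algorithm earns at most $NS+T$.

**Offline revenue.** For $t\le T$ and $1\le\ell\le N$, consider the event that $z_t=(\ell,w-1)$ and no later climb occurs within the horizon. These $TN$ events are disjoint, because such states can be entered only by a climb. Each has probability at least $\mu_0\epsilon^\ell\nu^{w-1}(1-\epsilon)^T$ and yields revenue at least $\epsilon^{-\ell}$. Thus
$$\mathrm{OPT}\ge\mu_0(1-\epsilon)^T\,TN\nu^{w-1}. \tag{16}$$

Fix $\nu<\lambda^2$. By (15), the correlation is at most $\lambda$ for all sufficiently small $\epsilon$, whatever $N$ is. Let $N\to\infty$, then $\epsilon\to0$, and then $\nu\uparrow\lambda^2$. The lower bound on the ratio tends to
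$$\frac{T\lambda^{2(w-1)}}{\sum_{k<w}\lambda^{2k}}=\frac TW.\qquad∎$$

### C.3 Proof of Theorem 6.2

**Upper bounds.** Fix $b$ and $h\le b$. Use (5) if $\Lambda=T$, and (6) otherwise. Since $\lambda^{2w}\le\Lambda^{-\gamma}$, both give
$$\beta\le\frac{\lambda^{h+1}}{1-\lambda^{b+h}}+O(\Lambda^{(1-\gamma)/2})+o(1).$$
For $\gamma<1$, taking $b=1$ and $h=0$ gives the ratio $O(\Lambda^{1-\gamma})$. For $\gamma>1$, take $b=h^2$, let $\Lambda\to\infty$, and then let $h\to\infty$. The bound on the ratio tends to 2. Equation (5) holds for every $d$, so these bounds also apply to $\pi^*$.

**Lower bound for $\gamma<1$.** Use the chain of Appendix C.2 with
$$N=\Big\lfloor\frac\Lambda{2\ln\Lambda}\Big\rfloor,\qquad\epsilon=\Lambda^{-2},\qquad\nu=\lambda^2-\frac1\Lambda.$$
Use its prices in the first $N$ slots, and the price 1 afterward. All prices lie in $[1,e^\Lambda]$, so the spread is at most $\vartheta$. Since $w=O(\ln\Lambda)$, (15) shows that the correlation is at most $\lambda$ for large $\Lambda$.

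Every algorithm earns at most $NS+N+1=O(N)$, because $S\le1/(1-\lambda^2)$. By (16) with horizon $N$, we have $\mathrm{OPT}=\Omega(N^2\Lambda^{-\gamma})$. The ratio is therefore $\Omega(\Lambda^{1-\gamma}/\ln\Lambda)$.

**Lower bound for $\gamma>1$.** We use the classical example for independent prices. Put $H=e^{\Lambda/2}$. The price is $H$ in slot 1. In slot $T$ it is $H^2$ with probability $1/H$, and 1 otherwise. All other prices are 1, and the states before slot $T$ are deterministic.

For large $\Lambda$ we have $w<T$, so $x_1$ is independent of the last price. Every algorithm then earns at most $H+1$, while $\mathrm{OPT}=2H-1$. ∎

### C.4 Proof of Proposition 1

On $\{0,\dots,2T\}$, move up with probability $\epsilon/(1+\epsilon)$ and down otherwise. A move that would leave the set is replaced by staying in place. The stationary law is $\mu(\ell)=\mu_0\epsilon^\ell$ with $\mu_0\ge1-\epsilon$.

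The chain is reversible. Its eigenvalues other than 1 are $\lambda\cos(j\pi/(2T+1))$ for $1\le j\le2T$ [10, Section XVI.3]. Its correlation is therefore at most $\lambda$.

Let $p(\ell)=\phi(\ell)=\epsilon^{-\ell}$. The drift of $\phi$ is zero at interior states, at most 1 at state 0, and negative at state $2T$. Lemma 7 applies with $\kappa=\epsilon^{-(w-1)}$ and bounds the online revenue by $3T\epsilon^{-(w-1)}$.

From a state $\ell>T$, the chain cannot reach 0 within the horizon. By the gambler's ruin formula, it steps down and does not return to $\ell$ with probability at least $(1-\epsilon)/(1+\epsilon)$. Summing over the time of the last visit gives
$$\Pr(\ell\text{ is visited})\ge T\mu(\ell)(1-\epsilon)/2.$$
Finally, $\eta^*\ge(1-\epsilon)\sum_{\ell=T+1}^{2T}\epsilon^{-\ell}\mathbf 1\{\ell\text{ is visited}\}$. Hence $\mathrm{OPT}\ge(1-\epsilon)^3T^2/2$, and the claim follows. ∎
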